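\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\usepackage[inline]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ind}{\mathbb{I}}
\allowdisplaybreaks[2]

\begin{document}

\title{The Limits of Data Sharing for Privacy-Flexible Federated Averaging with Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In privacy-flexible federated learning, a proportion $c$ of each client's data is non-private and is copied to $d$ other clients. We determine how much this can speed up federated averaging. We consider $N$ clients with $m$ arbitrarily heterogeneous examples each, random stragglers, and smooth, convex, nonnegative losses that have a common zero. After $T$ rounds of at most $\tau$ local steps, the best worst-case training loss is of order $1/(T+c\min\{\tau T,dmT,Nm\})$, up to a factor $(1-c)^2$. The lower bound holds for $c\le(\frac{N-1}{N+1})^2$, stable step sizes and plain averaging at the server. It covers every placement and every nonnegative unbiased weighting, even data-dependent ones. The upper bound is attained by random sharing of randomly chosen examples, provided that $m(d+1)\ge 3\ln(2N)$ and that each client responds at least once on average. The privacy-utility trade-off therefore has a threshold: for a target loss $\varepsilon$, sharing saves more than a constant factor in rounds only when there are at least order $1/\varepsilon$ non-private examples. Without a common zero, our upper bound contains the optimal loss multiplied by an explicit factor between $1/c$ and $2/c$, which we show is asymptotically exact.
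\end{abstract}

\section{Introduction}
Federated learning (FL) trains a model on data that stays with the clients who collected it. Its standard algorithm is federated averaging (FedAvg)~\cite{mcmahan}, in which each client takes several gradient steps on its own data and a central server averages the resulting models. The local steps are meant to save communication rounds. They provably do so when the gradients of the clients are uniformly close~\cite{woodworth}, but they can be useless on non-IID data. Patel et al.~\cite{patel} showed that, for smooth convex losses with a common minimizer, the worst-case error after $T$ rounds is of order $1/T$ however many local steps are taken. This matches the upper bound of~\cite{koloskova}.

One can respond by changing the algorithm, for instance with control variates~\cite{scaffold}, or by changing the data. In the second direction, Zhao et al.~\cite{zhao} observed that a small shared dataset can improve FedAvg considerably. Zhu and Ye~\cite{zhu} studied the benefit of data sharing to several distributed methods for linear models. The analysis closest to ours is due to Li et al.~\cite{li}. They mix each local distribution with a proportion $c$ of the global one, show that the squared gradient dissimilarity shrinks by a factor $(1-c)^2$, and insert this in known upper bounds. The resulting round complexities retain a term that local steps do not reduce. Moreover, the number of distinct shared examples plays no role in a mixture of distributions.

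Replicated data also protects against stragglers, i.e., clients that fail to respond in a round. This is the subject of gradient coding~\cite{tandon} and of its approximate versions~\cite{bitar,glasgow,song}, in which all clients evaluate their gradients at the same model. Makkonen, Niemel\"a, Hollanti and Kas Hanna~\cite{source} combined the two uses of replication in a \emph{privacy-flexible} model. A proportion $c$ of the data is non-private, each non-private example is copied to $d$ random clients, and the copies are weighted so that the aggregated gradient is unbiased. For one gradient step per round, they prove a reduction in variance under an assumption on the alignment of the gradients. They leave open the trade-off between privacy and utility for FedAvg.

In this work, we determine that trade-off for smooth, convex, nonnegative losses that can all be brought to zero by one model (\emph{interpolation}). Suppose that $N$ clients own $m$ examples each, let $M=Nm$, and allow $\tau$ local steps per round. For $c$ bounded away from one, and under the mild conditions of Corollary~\ref{cor}, the best worst-case training loss is of order
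\begin{equation}\label{eq:S}
\frac{1}{T+S},\qquad\text{where}\qquad S\triangleq c\min\{\tau T,\ dmT,\ M\}.
\end{equation}
The three terms in $S$ express the limits set by local computation, offline communication and privacy. Our results are the following.
\begin{enumerate*}[label={\em(\roman*)}]
\item On a single linear classification problem, no choice of non-private examples, placement, nonnegative unbiased weights and stable step sizes beats~\eqref{eq:S}, as long as the server averages the models it receives.
\item If the non-private examples are chosen at random, the placement and weights of~\cite{source} attain~\eqref{eq:S}, with no assumption on heterogeneity or gradient alignment. The gain over the $1/T$ rate is then unbounded, whereas it is at most a constant factor with one step per round.
\item Without interpolation, the upper bound becomes a multiplicative approximation guarantee, and we show that its leading constant is exact.
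\end{enumerate*}

The term $cM$ in~\eqref{eq:S} creates a plateau. Once the worst-case loss has fallen to order $1/(cM)$, it stays at that order until training with no sharing at all has caught up. To our knowledge, neither this plateau nor matching bounds for FedAvg with shared data were known.

The lower bound uses a potential argument in the style of the perceptron analysis~\cite{novikoff}, and the device of giving each example its own coordinate~\cite{freund}. Its mechanism resembles the overfitting of replay memories observed in continual learning~\cite{verwimp}. The upper bound applies algorithmic stability~\cite{hardt}, in the on-average form of Lei and Ying~\cite{lei}, to the randomness of the placement.

\section{Preliminaries}\label{sec:model}

\subsection{Notation}
Vectors are written in bold, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and scalar product. We write $[n]=\{1,\ldots,n\}$ and $x_+=\max\{x,0\}$. The standard basis vectors are $\be_i$, the all-ones vector is $\mathbf{1}$, and $\ind$ denotes an indicator. A function is $H$-smooth if its gradient is $H$-Lipschitz.

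\subsection{System Model}
There are $N\ge2$ clients, each owning $m$ labeled examples. Example $j\in[M]$ has an owner $o(j)$ and a loss $\ell_j$, which is a nonnegative, convex, $H$-smooth function of the model $\bb$. The dimension of the model is unrestricted. The training loss is
\[
f(\bb)=\frac1M\sum_{j=1}^M\ell_j(\bb).
\]
An instance is \emph{$R$-interpolating} if $f(\bu)=0$ for some $\bu$ with $\|\bu\|\le R$.

A \emph{block} is the set of examples of one class owned by one client. As in~\cite{source}, a proportion $c$ of every block is non-private, and the resulting counts are assumed to be integers. In the \emph{single-class} setting, client $i$ owns all the examples of class $i$ and no others.

Data sharing and gradient coding are described together by weights $w_{ij}\ge0$, where $w_{ij}$ is the weight that client $i$ gives to example $j$. For $d\in\{0,\ldots,N-1\}$, we require:
\begin{enumerate}[label=(W\arabic*),leftmargin=*]
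\item \emph{Privacy:} $w_{ij}=0$ if $j$ is private and $i\ne o(j)$.
\item \emph{Unbiasedness:} $\sum_i w_{ij}=1$ for every $j$.
\item \emph{Sharing budget:} at most $dcM$ pairs $(i,j)$ have $i\neq o(j)$ and $w_{ij}>0$.
\end{enumerate}
The local objective and the \emph{load} of client $i$ are
\[
F_i=\frac1m\sum_j w_{ij}\ell_j,\qquad \Lambda_i=\frac1m\sum_jw_{ij}.
\]
Thus $F_i$ is $H\Lambda_i$-smooth, $\frac1N\sum_iF_i=f$, and $\frac1N\sum_i\Lambda_i=1$.

FedAvg starts from $\bb^{(0)}=\mathbf{0}$. In round $t\in\{0,\ldots,T-1\}$, it computes
\begin{equation}\label{eq:fedavg}
\bb^{(t)}_{i,0}=\bb^{(t)},\qquad
\bb^{(t)}_{i,k+1}=\bb^{(t)}_{i,k}-\eta\nabla F_i(\bb^{(t)}_{i,k})\quad(0\le k<\tau),\qquad
\bb^{(t+1)}=\sum_{i=1}^N\pi_i^{(t)}\bb^{(t)}_{i,\tau}.
\end{equation}
Here $\pi^{(t)}$ is the uniform distribution on the responding clients. Clients straggle independently with probability $p\in[0,1)$ in each round. A round in which nobody responds is repeated and is not counted. Hence the $\pi^{(t)}$ are IID, with $\E[\pi_i^{(t)}]=1/N$. For the analysis, we define the local iterates of the stragglers as well. With $\tau=1$ and the weights of Section~\ref{sec:upper}, \eqref{eq:fedavg} is the update of~\cite{source}, normalized by the actual number of respondents instead of $(1-p)N$.

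An \emph{admissible scheme} first selects the non-private examples in each block. In each round, it selects weights satisfying (W1)--(W3), a number of local steps not exceeding $\tau$, and a \emph{stable} step size, meaning that $\eta>0$ and $\eta H\Lambda_i\le2$ for all $i$. These choices may be random and may depend on all the losses and on the past. They are made before the stragglers of the round are drawn. The scheme outputs any convex combination $\hat\bb$ of $\bb^{(0)},\ldots,\bb^{(T)}$.

\section{Bounds for Federated Averaging}

\subsection{Arbitrary Data Sharing}
The first theorem limits what any admissible scheme can achieve, in terms of the quantity $S$ in~\eqref{eq:S}. It is proved in Appendix~\ref{app1}.

\begin{theorem}\label{thm1}
Let $0\le c\le\left(\frac{N-1}{N+1}\right)^2$, $T,\tau\ge1$ and $H,R>0$. There is an $R$-interpolating single-class instance with $H$-smooth squared hinge losses on which every admissible scheme satisfies, for every $p\in[0,1)$,
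\[
\E\big[f(\hat\bb)\big]\ \ge\ 2^{-18}(1-c)^2\,\frac{HR^2}{T+S}.
\]
\end{theorem}

The instance is fixed before the scheme. Knowing the label counts, or even all the data, therefore does not circumvent the bound, and neither does redistributing the non-private data in every round. For $N=10$, the condition on $c$ allows all $c\le 2/3$. Some restriction is necessary, since for $c=1$ and $d=N-1$ every client can minimize $f$ alone. For $c=0$, we recover the $1/T$ barrier of~\cite{patel} for plain averaging.

In the hard instance, the model has one useful coordinate, one intercept per class, and one coordinate per example. A client can fit its own class cheaply by raising the intercept of that class, and this progress cancels when the server averages. Received examples resist such a change, which forces progress along the useful coordinate. But every time that a received example resists, it is also partly memorized in its own coordinate. All the copies of an example use the same coordinate, so the total resistance is limited by the number $cM$ of distinct non-private examples.

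\subsection{Randomized Data Sharing}\label{sec:upper}
Let $c>0$ and $1\le d\le N-1$. In the \emph{randomized scheme}, the non-private part of each block is a uniformly random subset of the prescribed size. Each non-private example is copied to a uniformly random set of $d$ other clients. All these choices are independent and are made once, before training. An example has weight $1$ at its owner if it is private, and weight $1/(d+1)$ at each of its holders otherwise.

These are the placement and weights of~\cite{source}, with the added requirement that the non-private examples be chosen at random. A requirement of this kind is needed, because sharing examples whose loss is identically zero has no effect.

The expected weight of an example at a given client other than its owner is $\theta/N$, where
\[
\theta\triangleq\frac{cdN}{(d+1)(N-1)}\in\left[\frac c2,\,c\right].
\]
Let $\mathcal B$ be the event that $\Lambda_i\le2$ for all $i$. It can be checked before any data is sent, and the placement can be redrawn if it fails. The next theorem does not assume interpolation. It is proved in Appendix~\ref{app2}.

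\begin{theorem}\label{thm2}
Let the losses be nonnegative, convex and $H$-smooth. Run the randomized scheme with $\tau$ local steps, a constant step size $\eta\le1/(5H)$, and $T\ge1/(1-p)$ rounds. Let $\bar\bb=\frac1T\sum_{t=1}^T\bb^{(t)}$. Then $\Pr(\mathcal B)\ge1-Ne^{-m(d+1)/3}$ and, for every $\bu$,
\[
\E\big[\ind_{\mathcal B}\,f(\bar\bb)\big]\ \le\ \frac{(1+14\rho)^2}{\theta}\left(f(\bu)+\frac{\|\bu\|^2}{2\eta\tau T}\right),
\qquad\text{where}\quad \rho\triangleq H\eta\tau\left(\frac1{dm}+\frac TM\right).
\]
The expectation is over the placement and the stragglers.
\end{theorem}

The expression in large parentheses is the classical guarantee for $\tau T$ steps of centralized gradient descent. While $\rho$ is small, FedAvg meets this guarantee up to a factor close to $1/\theta$, however heterogeneous the clients are. The following theorem, proved in Appendix~\ref{app3}, shows that this factor cannot be lowered, even for $\bu=\mathbf0$.

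\begin{theorem}\label{thm3}
Fix $N\ge2$, $1\le d\le N-1$, a rational $c\in(0,1)$, $p\in[0,1)$, $T\ge1$ and $\delta\in(0,1)$. There exist $m$, $\tau$, $H$ and a single-class instance with nonnegative, convex, $H$-smooth losses such that the randomized scheme with $\eta=1/(5H)$ satisfies $\rho\le\delta$ and
\[
\E\big[\ind_{\mathcal B}\,f(\bar\bb)\big]\ \ge\ \frac{1-\delta}{\theta}\,f(\mathbf0)\ >\ 0.
\]
\end{theorem}

\section{The Privacy-Utility Trade-off}

\subsection{Setup}
Let $\mathcal E(T)$ be the infimum, over admissible schemes, of the largest expected training loss on an $R$-interpolating instance with $H$-smooth convex nonnegative losses. For a target loss $\varepsilon$, put $\kappa=HR^2/\varepsilon$. The baseline is that $\lceil5\kappa\rceil$ rounds suffice with no data sharing and one step per round. This fact and the next corollary are proved in Appendix~\ref{app4}.

\subsection{Results}
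\begin{corollary}\label{cor}
Suppose that $0<c\le\left(\frac{N-1}{N+1}\right)^2$, $1\le d\le N-1$ and $m(d+1)\ge3\ln(2N)$. For all $\tau\ge1$ and $T\ge1/(1-p)$,
\[
2^{-18}(1-c)^2\,\frac{HR^2}{T+S}\ \le\ \mathcal E(T)\ \le\ 2^{11}\,\frac{HR^2}{T+S}.
\]
Moreover:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $cM\le2^{-19}(1-c)^2\kappa$, then $\mathcal E(T)\le\varepsilon$ requires $T\ge2^{-19}(1-c)^2\kappa$, whatever $d$ and $\tau$ are.
\item If $cM\ge2^{11}\kappa$, then $\mathcal E(T)\le\varepsilon$ whenever
\[
T\ge\max\left\{\frac1{1-p},\ \frac{2^{11}\kappa}{1+c\min\{\tau,dm\}}\right\}.
\]
\end{enumerate}
\end{corollary}

For $c$ bounded away from one, the corollary locates a threshold at $cM\asymp\kappa$. Below it, no amount of replication or local computation saves more than a constant factor in rounds. Above it, the saving can be as large as $dcm$, the expected number of examples that a client receives. Order $\kappa$ is also the number of IID samples that suffices to reach loss $\varepsilon$ on an interpolating smooth convex problem~\cite{srebro}. In the worst case, then, sharing accelerates FedAvg substantially only when the non-private dataset is about large enough to train the model on its own.

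The corollary also separates the roles of $c$ and $d$. The variance bound of~\cite{source} favors a large $c$ when the communication cost $dc$ is fixed. If $\tau\ge dm$ and $T\le N/d$, however, then $S=dcmT$ depends on $c$ and $d$ only through their product. In this regime, the communication cost determines the size of the speedup, while the privacy parameter determines the loss at which the speedup ends. We have not optimized the constants, and these conclusions concern orders of growth.

\section{Conclusion}
For smooth convex interpolation problems with equally sized clients, we have given matching upper and lower bounds on what data sharing can do for FedAvg. In the range of Corollary~\ref{cor}, and for $c$ bounded away from one, the placement and weights of~\cite{source} are optimal up to a constant factor once the non-private examples are random and the number of local steps is tuned. The lower bound does not cover server momentum or extrapolation, control variates, or negative weights. We also leave open whether the plateau occurs for least squares, and what the optimal rate is without interpolation.

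\appendices

\section{Proof of Theorem 1}\label{app1}
Replacing each loss $\ell(\bb)$ by $\frac{HR^2}{4}\ell(\bb/R)$ and rescaling the step sizes reduces the theorem to the case $H=4$, $R=1$.

\subsection{The Instance}
Put
\[
\xi^2=\min\left\{\frac12,\ \frac{(1-c)M}{24T}\right\},\qquad \mu^2=\frac{1-c}{1536\,(T+S)},
\]
with $\xi,\mu>0$. Write the model as $\bb=(s,\bz,\bv)\in\mathbb R\times\mathbb R^N\times\mathbb R^M$, and define
\[
\bx_j=\Big(\mu,\ \be_{o(j)}-\tfrac1N\mathbf1,\ \xi\be_j\Big),\qquad
r_j(\bb)=\big(\mu-\langle\bx_j,\bb\rangle\big)_+,\qquad \ell_j=\tfrac12r_j^2 .
\]
Since $\|\bx_j\|^2\le2$, the losses are $4$-smooth. They all vanish at $\bb^*=(1,\mathbf0,\mathbf0)$.

A local step of client $i$ has the form
\begin{equation}\label{eq:step}
\bb^+=\bb+\sum_j\lambda_jr_j(\bb)\,\bx_j,\qquad \lambda_j=\frac{\eta w_{ij}}m\ge0,\qquad\sum_j\lambda_j=\eta\Lambda_i\le\frac12 .
\end{equation}
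The loads average to one, so $\eta\le1/2$ as well.

We claim that all local and global iterates satisfy
\begin{equation}\label{eq:inv}
s\ge0,\qquad v_j\ge0\ \text{ for all }j,\qquad\sum_{l}z_l=0,\qquad z_l\le\mu\ \text{ for all }l.
\end{equation}
These conditions hold initially and are preserved by averaging. The first three are clearly preserved by~\eqref{eq:step}. Under~\eqref{eq:inv}, we have $\langle\bx_j,\bb\rangle=\mu s+z_{o(j)}+\xi v_j$, so $r_j\le\mu-z_{o(j)}$. Hence
\[
z_l^+\le z_l+\sum_{j:\,o(j)=l}\lambda_jr_j\le z_l+\tfrac12(\mu-z_l)\le\mu,
\]
which proves the claim. Note also that $s$ and every $v_j$ are nondecreasing along each local run and along the global iterates.

Whenever $r_j>0$, we have $\langle\bx_j,\bb-\bb^*\rangle=-r_j$. By the Cauchy--Schwarz inequality, $\|\sum_j\lambda_jr_j\bx_j\|^2\le2(\sum_j\lambda_j)\sum_j\lambda_jr_j^2\le\sum_j\lambda_jr_j^2$. Therefore,
\begin{equation}\label{eq:fejer}
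\|\bb^+-\bb^*\|^2\le\|\bb-\bb^*\|^2-\sum_j\lambda_jr_j^2 .
\end{equation}
In particular, all iterates lie within distance $1$ of $\bb^*$, and the expectations below are finite.

Let $\alpha^{(t)}_{ij}$ be the sum of $\lambda_jr_j$ over the local steps of client $i$ in round $t$. The contributions of own and received examples are
\[
U=\frac1N\,\E\sum_{t,i}\ \sum_{j:\,o(j)=i}\alpha_{ij}^{(t)},\qquad
V=\frac1N\,\E\sum_{t,i}\ \sum_{j:\,o(j)\ne i}\alpha_{ij}^{(t)} .
\]
The vector $\pi^{(t)}$ is independent of the past and of the local runs of round $t$. In expectations of such sums, we may therefore interchange the factors $1/N$ and $\pi_i^{(t)}$. Together with (W1), this gives
\begin{equation}\label{eq:account}
\sigma\triangleq\E\big[s^{(T)}\big]=\mu(U+V),\qquad
\E\sum_{j\text{ private}}v_j^{(T)}\le\xi U,\qquad
\E\sum_{j\text{ non-private}}v_j^{(T)}\ge\xi V.
\end{equation}

\subsection{The Contribution of Own Examples}
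Apply~\eqref{eq:inv} to coordinate $z_i$ of the last local iterate of client $i$ in round $t$:
\[
z_i^{(t)}+\sum_{j:\,o(j)=i}\alpha_{ij}^{(t)}-\frac1N\sum_j\alpha_{ij}^{(t)}\le\mu .
\]
Averaging over $i$ removes the first term. Summing over $t$ and taking expectations gives $U-(U+V)/N\le\mu T$, that is,
\begin{equation}\label{eq:U}
(N-1)U\le N\mu T+V.
\end{equation}

\subsection{The Contribution of Received Examples}
We prove that
\begin{equation}\label{eq:V}
V^2\le\frac{2\sigma S}{\xi^2}
\end{equation}
by treating the three terms of $S$ separately.

\emph{Local steps.} Sum~\eqref{eq:fejer} over each local run, average with $\pi^{(t)}$, use the convexity of the squared norm, and telescope over $t$. We obtain
\[
\frac1N\,\E\sum_{t,i}\sum_{\text{steps}}\sum_j\lambda_jr_j^2\ \le\ 1-\E\|\bb^{(T)}-\bb^*\|^2\ \le\ 1-\E\big[(1-s^{(T)})^2\big]\ \le\ 2\sigma .
\]
By (W1) and (W2), the weights $w_{ij}$ with $i\neq o(j)$ sum to at most $cM$. Since $\eta\le1/2$,
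\[
\frac1N\sum_{t,i}\sum_{\text{steps}}\ \sum_{j:\,o(j)\ne i}\lambda_j\le\frac{c\tau T}2 .
\]
The Cauchy--Schwarz inequality gives $V^2\le\sigma c\tau T\le2\sigma c\tau T/\xi^2$.

\emph{Sharing budget.} Let $\Phi(\bb)=(1-s)^2+\|\bz\|^2$, so that $\|\bb-\bb^*\|^2=\Phi(\bb)+\|\bv\|^2$. Let $\bb_i$ be the last local iterate of client $i$ in round $t$, and let $\bv_i$ be its third component. Both $\bv^{(t)}$ and $\bv_i-\bv^{(t)}=\xi(\alpha_{ij}^{(t)})_{j}$ have nonnegative entries. With~\eqref{eq:fejer}, this implies
\[
\xi^2\sum_j\big(\alpha_{ij}^{(t)}\big)^2\le\|\bv_i\|^2-\|\bv^{(t)}\|^2\le\Phi(\bb^{(t)})-\Phi(\bb_i).
\]
Since $\Phi$ is convex, averaging and telescoping as before gives
\[
\frac{\xi^2}N\,\E\sum_{t,i,j}\big(\alpha_{ij}^{(t)}\big)^2\le1-\E\big[\Phi(\bb^{(T)})\big]\le2\sigma.
\]
By (W3), at most $dcMT$ terms in the sum defining $V$ are nonzero. The Cauchy--Schwarz inequality gives $V^2\le2\sigma\,dcmT/\xi^2$.

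\emph{Privacy.} From $\|\bb^{(T)}-\bb^*\|\le1$, we get $\|\bv^{(T)}\|^2\le1-(1-s^{(T)})^2\le2s^{(T)}$. There are $cM$ non-private examples, so~\eqref{eq:account} yields $\xi^2V^2\le cM\,\E\|\bv^{(T)}\|^2\le2\sigma cM$. This completes the proof of~\eqref{eq:V}.

\subsection{The Loss on the Private Examples}
Put $b=\frac{2N\mu S}{(N-1)\xi^2}$. By~\eqref{eq:U}, $U+V\le\frac N{N-1}(\mu T+V)$. Substituting this and $\sigma=\mu(U+V)$ in~\eqref{eq:V} gives $V^2\le b(\mu T+V)$, and hence $V\le b+\mu T$. Using $N\ge2$, we conclude that
\begin{equation}\label{eq:UV}
U\le3\mu T+\frac b{N-1},\qquad U+V\le4\mu T+\frac{8\mu S}{\xi^2}.
\end{equation}

Let $\psi(\bb)$ be the average of $\langle\bx_j,\bb\rangle$ over the private examples. Every client has $(1-c)m$ of them, so the intercepts cancel and
\[
\psi(\bb)=\mu s+\frac{\xi}{(1-c)M}\sum_{j\text{ private}}v_j .
\]
This linear function is nondecreasing along the global iterates, so $\psi(\hat\bb)\le\psi(\bb^{(T)})$. From~\eqref{eq:account}, \eqref{eq:UV} and $S\le cM$,
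\[
\frac{\E[\psi(\hat\bb)]}{\mu}\le\mu^2\left(4T+\frac{8S}{\xi^2}\right)+\frac{3\xi^2T}{(1-c)M}+\frac{2Nc}{(N-1)^2(1-c)} .
\]
We bound the three terms in turn. The definition of $\xi$ gives $S/\xi^2\le2S+24cT/(1-c)$. Hence $4T+8S/\xi^2\le192(T+S)/(1-c)$, and the first term is at most $1/8$. The second term is at most $1/8$ by the definition of $\xi$. The hypothesis on $c$ is equivalent to $\frac c{1-c}\le\frac{(N-1)^2}{4N}$, so the third term is at most $1/2$.

Thus $\E[\psi(\hat\bb)]\le3\mu/4$. Keeping only the private examples in $f$ and applying Jensen's inequality,
\[
\E\big[f(\hat\bb)\big]\ge\frac{1-c}2\Big(\mu-\E[\psi(\hat\bb)]\Big)_+^2\ge\frac{(1-c)\mu^2}{32}=\frac{(1-c)^2}{49152\,(T+S)} .
\]
Since $HR^2=4$ and $4\cdot49152<2^{18}$, the theorem follows. \hfill$\square$

\begin{remark}
If $S$ is replaced by $cM$ throughout, the proof uses only (W1) and the form~\eqref{eq:step} of a local step. The lower bound $2^{-18}(1-c)^2HR^2/(T+cM)$ therefore also holds for any number of stable local steps, any amount of replication, and nonnegative weights that are biased or change from step to step. This includes local steps on mini-batches.
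\end{remark}

\section{Proof of Theorem 2}\label{app2}
We use three standard facts about a nonnegative, convex, $L$-smooth function $\phi$; see, e.g., \cite{srebro,hardt}.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item $\|\nabla\phi\|^2\le2L\phi$. Consequently, $\sqrt\phi$ is $\sqrt{L/2}$-Lipschitz.
\item For $\eta\le2/L$, the map $\bb\mapsto\bb-\eta\nabla\phi(\bb)$ is $1$-Lipschitz.
\item For $\eta\le1/L$, this map decreases $\phi$ by at least $\frac\eta2\|\nabla\phi(\bb)\|^2$.
\end{enumerate}

The number $n_i$ of examples received by client $i$ is binomial with mean $dcm\le m(d+1)$, and $\Lambda_i=1+\frac{n_i-dcm}{m(d+1)}$. The Chernoff bound gives $\Pr(\Lambda_i>2)\le e^{-m(d+1)/3}$, and a union bound proves the claim about $\Pr(\mathcal B)$.

Let $\mathcal B'\supseteq\mathcal B$ be the set of placements in which all loads are at most $5/2$, and put
\[
Q=f(\bu)+\frac{\|\bu\|^2}{2\eta\tau T}.
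\]
We first bound the loss of each local model on the examples that its client holds. A coupling then transfers this bound to the other examples.

\subsection{Local Training Losses}
\begin{lemma}\label{lem1}
Fix nonnegative weights that satisfy (W2) and have all loads at most $5/2$, and let $\eta\le1/(5H)$. For every $T\ge1$, in expectation over the stragglers,
\begin{equation}\label{eq:train}
\frac1{NT}\sum_{t,i}\E\big[F_i(\bb_{i,\tau}^{(t)})\big]\le Q,\qquad
\frac1{NT\tau}\sum_{t,i}\sum_{k=0}^{\tau-1}\E\big[F_i(\bb_{i,k}^{(t)})\big]\le2Q .
\end{equation}
\end{lemma}
\begin{proof}
Each $F_i$ is $\frac1{2\eta}$-smooth. For a local step from $\bb$ to $\bb^+$, convexity gives
\[
\|\bb-\bu\|^2-\|\bb^+-\bu\|^2\ge2\eta\big(F_i(\bb)-F_i(\bu)\big)-\eta^2\|\nabla F_i(\bb)\|^2 .
\]
By (F3), the right side is at least $2\eta(F_i(\bb^+)-F_i(\bu))$, and hence at least $2\eta(F_i(\bb^{(t)}_{i,\tau})-F_i(\bu))$. By (F1), it is also at least $\eta(F_i(\bb)-2F_i(\bu))$. Sum either bound over the local steps, average with $\pi^{(t)}$, and sum over $t$. By convexity of the squared norm, the left sides add up to at most $\|\bu\|^2$. Taking expectations and using $\frac1N\sum_iF_i(\bu)=f(\bu)$ gives~\eqref{eq:train}.
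\end{proof}

\subsection{The Influence of One Example}
For a placement $\omega$, an example $a$ and a client $i$, define
\[
g_{ia}^{(t)}=\frac1\tau\sum_{k=0}^{\tau-1}\big\|\nabla\ell_a(\bb_{i,k}^{(t)})\big\|,\qquad
X_{ia}^{(t)}(\omega)=w_{ia}\,g_{ia}^{(t)},\qquad
Y_a(\omega)=\sum_{t=0}^{T-1}\sum_{l=1}^N\pi_l^{(t)}X_{la}^{(t)}(\omega).
\]
Suppose that $\omega,\omega'\in\mathcal B'$ differ only on a set $\mathcal A$ of examples, and run both with the same stragglers. The part of each local objective coming from examples outside $\mathcal A$ is the same in both runs, and its gradient step is $1$-Lipschitz by (F2). During the local run of client $i$ in round $t$, the distance between the two runs thus grows by at most $\frac{\eta\tau}m\sum_{a\in\mathcal A}(X^{(t)}_{ia}(\omega)+X^{(t)}_{ia}(\omega'))$. By the triangle inequality at the server and induction on the rounds,
\begin{equation}\label{eq:stab}
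\big\|\bb_{i,\tau}^{(t)}(\omega)-\bb_{i,\tau}^{(t)}(\omega')\big\|\le\frac{\eta\tau}m\sum_{a\in\mathcal A}\Big(X_{ia}^{(t)}(\omega)+Y_a(\omega)+X_{ia}^{(t)}(\omega')+Y_a(\omega')\Big).
\end{equation}

\begin{lemma}\label{lem2}
Fix $\omega\in\mathcal B'$. Let $a$ be uniform on $[M]$, let $i$ be uniform on $[N]\setminus\{o(a)\}$, and let $t$ be an independent uniform round. If $(1-p)T\ge1$, then, in expectation over these indices and the stragglers,
\[
\E\big[(X_{ia}^{(t)})^2\big]\le\frac{4HQ}{(d+1)(N-1)},\qquad
\E\big[Y_a^2\big]\le4HQ\,(1+\sqrt2)^2\,\frac{T^2}{N^2}.
\]
\end{lemma}
\begin{proof}
Put $G_a^{(t)}=\sum_lw_{la}(g_{la}^{(t)})^2$. Jensen's inequality, (F1) and the second bound in~\eqref{eq:train} give
\begin{equation}\label{eq:G}
\frac1{MT}\sum_{t,a}\E\big[G_a^{(t)}\big]\le4HQ .
\end{equation}
The first claim follows because $w_{ia}\le1/(d+1)$ for $i\ne o(a)$.

For the second claim, let $n\sim\operatorname{Binomial}(N,1-p)$. By symmetry,
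\[
\E\big[(\pi_l^{(t)})^2\big]=\frac1N\,\E\Big[\frac1n\,\Big|\,n\ge1\Big]\le\frac2N\,\E\Big[\frac1{n+1}\Big]\le\frac2{(1-p)N^2}\le\frac{2T}{N^2}.
\]
Write $Y_a=\sum_tZ_t$, where $Z_t=\sum_lw_{la}\pi_l^{(t)}g_{la}^{(t)}$. Let $\E_t$ denote expectation given $a$ and the stragglers of the rounds before $t$, which determine $g_{la}^{(t)}$. Since $\sum_lw_{la}=1$, Jensen's inequality gives
\[
(\E_tZ_t)^2\le\frac{G_a^{(t)}}{N^2},\qquad \E_t[Z_t^2]\le\frac{2T\,G_a^{(t)}}{N^2}.
\]
By~\eqref{eq:G} and the Cauchy--Schwarz inequality, $\sum_t\E_tZ_t$ has second moment at most $4HQT^2/N^2$. The terms $Z_t-\E_tZ_t$ are martingale differences, so their sum has second moment at most $\sum_t\E[Z_t^2]\le8HQT^2/N^2$. The triangle inequality in $L^2$ completes the proof.
\end{proof}

\subsection{Coupling the Placements}
Let $P$ be the law of the placement. Draw $\omega\sim P$, a uniform example $j$, a uniform client $i$ and a uniform round $t$, independently of each other and of the stragglers. We construct a placement $\omega'$ in which $i$ holds $j$. If $i=o(j)$, set $\omega'=\omega$. Otherwise, let $\mathcal G$ be the block of $j$, and proceed as follows.
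\begin{enumerate}[leftmargin=*]
\item Choose $J$ uniformly among the non-private examples of $\mathcal G$, and exchange the sets of holders of $j$ and $J$. Call the result $\tilde\omega$. In it, $j$ is non-private.
\item If $i$ does not hold $j$ in $\tilde\omega$, replace a uniformly random one of the $d$ recipients of $j$ by $i$. Call the result $\omega'$.
\end{enumerate}
The placements $\omega$ and $\omega'$ differ only on $\{j,J\}$. The first step changes no load, and the second raises one load by at most $\frac1{m(d+1)}\le\frac12$. Hence $\omega\in\mathcal B$ implies $\omega'\in\mathcal B'$.

\begin{lemma}\label{lem3}
Condition on $i\ne o(j)$. Given $(i,j)$, the law of $\omega'$ is $P$ conditioned on $i$ holding $j$. Each of the triples
\[
(\omega,j,i),\qquad(\omega,J,i),\qquad(\omega',j,i),\qquad(\omega',J,i)
\]
has density at most $\frac{N-1}{cd}$ with respect to the law of $(\omega,j,i)$. After $i$ is dropped, each of the four pairs has density at most $1/c$ with respect to the law of $(\omega,j)$.
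\end{lemma}
\begin{proof}
The law $P$ is invariant under exchanges within a block. Given $(i,j)$, we therefore have, for $a\in\mathcal G$,
\[
\Pr(\omega=\omega_0,J=a)=P(\omega_0)\frac{\ind\{a\text{ non-private in }\omega_0\}}{c|\mathcal G|},\qquad
\Pr(\tilde\omega=\omega_0,J=a)=P(\omega_0)\frac{\ind\{j\text{ non-private in }\omega_0\}}{c|\mathcal G|}.
\]
So $J$ is uniform on $\mathcal G$ and independent of $\tilde\omega$, and $\tilde\omega$ has law $P$ conditioned on $j$ being non-private. The second step makes the recipients of $j$ uniform among the $d$-sets containing $i$, independently of the rest of the placement and of $J$. This proves the first claim.

The event that $i$ holds $j$ has probability $cd/(N-1)$. Let $\mathcal G_a$ denote the block of $a$. At a point $(\omega_0,a,l)$ with $l\ne o(a)$, the four densities are thus
\[
1,\qquad\frac{\ind\{a\text{ non-private}\}}c,\qquad\frac{N-1}{cd}\,\ind\{l\text{ holds }a\},\qquad\frac{N-1}{cd}\cdot\frac1{|\mathcal G_a|}\sum_{a'\in\mathcal G_a}\ind\{l\text{ holds }a'\},
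\]
where the indicators refer to $\omega_0$. Each is at most $\frac{N-1}{cd}$. An example has at most $d$ recipients, so the average of each density over the $N-1$ values of $l$ is at most $1/c$.
\end{proof}

\subsection{Completing the Proof}
Let $\Delta=\|\bb_{i,\tau}^{(t)}(\omega)-\bb_{i,\tau}^{(t)}(\omega')\|$, which is zero if $i=o(j)$. Otherwise, on $\mathcal B$, we apply~\eqref{eq:stab} with $\mathcal A=\{j,J\}$. Its right side has at most four terms of type $X$ and four of type $Y$, each evaluated at a placement in $\mathcal B'$. By Lemmas~\ref{lem2} and~\ref{lem3}, their second moments on this event are at most $\frac{4HQ}{cd(d+1)}$ and $\frac{4HQ}c(1+\sqrt2)^2\frac{T^2}{N^2}$, respectively. Hence
\begin{equation}\label{eq:Delta}
\sqrt{\frac H2\,\E[\ind_{\mathcal B}\Delta^2]}\ \le\ \sqrt{\frac H2}\cdot\frac{8\eta\tau}m\sqrt{\frac{HQ}c}\left(\frac1d+(1+\sqrt2)\frac TN\right)\ \le\ 14\rho\sqrt{\frac Q\theta},
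\end{equation}
where we used $4\sqrt2(1+\sqrt2)<14$ and $\theta\le c$.

Next, given $(i,j)$, the density of $\omega'$ with respect to $P$ is at most $Nw_{ij}/\theta$. For $i\ne o(j)$, this holds with equality by Lemma~\ref{lem3}. For $i=o(j)$, the density is $1$ and $w_{ij}\ge\frac1{d+1}\ge\frac\theta N$. The first bound in~\eqref{eq:train} now gives
\begin{equation}\label{eq:main}
\E\Big[\ind\{\omega'\in\mathcal B'\}\,\ell_j\big(\bb_{i,\tau}^{(t)}(\omega')\big)\Big]
\le\frac1{\theta MT}\sum_{t,l,a}\E\Big[\ind\{\omega\in\mathcal B'\}\,w_{la}\,\ell_a\big(\bb_{l,\tau}^{(t)}(\omega)\big)\Big]\le\frac Q\theta .
\end{equation}

Finally, the convexity of $f$ and $\E[\pi_l^{(t)}]=1/N$ give $\E[\ind_{\mathcal B}f(\bar\bb)]\le\E[\ind_{\mathcal B}\,\ell_j(\bb_{i,\tau}^{(t)}(\omega))]$. By (F1),
\[
\sqrt{\ell_j\big(\bb_{i,\tau}^{(t)}(\omega)\big)}\le\sqrt{\ell_j\big(\bb_{i,\tau}^{(t)}(\omega')\big)}+\sqrt{H/2}\;\Delta .
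\]
Multiply by $\ind_{\mathcal B}$ and take $L^2$ norms. With~\eqref{eq:Delta} and~\eqref{eq:main}, we obtain $\sqrt{\E[\ind_{\mathcal B}f(\bar\bb)]}\le(1+14\rho)\sqrt{Q/\theta}$. \hfill$\square$

\section{Proof of Theorem 3}\label{app3}
Since $\theta\le c<1$, we can choose $b\in(1,1/\theta)$. Let $\mathcal K\subset\mathbb R^N$ be the convex hull of $\mathbf0,\be_1,\ldots,\be_N$, and define the affine functions
\[
h_i(\bb)=1-\sum_l\beta_l+\frac{bN}{N-1}\sum_{l\ne i}\beta_l,\qquad h(\bb)=\frac1N\sum_ih_i(\bb)=1+(b-1)\sum_l\beta_l .
\]
Each $h_i$ is nonnegative on $\mathcal K$, and $\Gamma=\|\nabla h_i\|$ does not depend on $i$. Give every example of client $i$ the loss
\[
\phi_i(\bb)=h_i(\bb)+\frac H2\operatorname{dist}(\bb,\mathcal K)^2+\frac{\Gamma^2}{2H}.
\]
It is convex and $H$-smooth, and it is nonnegative because $h_i\ge-\Gamma\operatorname{dist}(\cdot,\mathcal K)$. Moreover, $f\ge h$ and $f(\mathbf0)=1+\Gamma^2/(2H)$.

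The local objectives have the form $F_i=\sum_lW_{il}\phi_l$, where $W_{ii}=1-\theta+\theta/N$. Let $m\to\infty$ through values for which $cm$ is an integer. By the law of large numbers, $W_{il}\to\theta/N$ in probability for $l\ne i$.

Consider first the limiting objectives. Up to a constant, they are $\bar h_i+\frac H2\operatorname{dist}(\cdot,\mathcal K)^2$, where $\bar h_i=(1-\theta)h_i+\theta h$. We have
\[
\bar h_i(\be_i)=\theta b<1=\bar h_i(\mathbf0),\qquad\bar h_i(\be_l)>\theta b\quad(l\ne i),
\]
so $\be_i$ is the unique minimizer of $\bar h_i$ on $\mathcal K$. Minimizing $\bar h_i(\bb)+\frac H2\|\bb-\bz\|^2$ first over $\bb$ and then over $\bz\in\mathcal K$ shows that the limiting objective has the unique minimizer $\boldsymbol q_i=\be_i-\nabla\bar h_i/H$. Since $\|\nabla h\|,\|\nabla\bar h_i\|\le\Gamma$, we have $h(\boldsymbol q_i)\ge b-\Gamma^2/H$.

Gradient descent with step size $1/(5H)$ on this objective converges to $\boldsymbol q_i$. By (F2), the convergence is uniform over bounded sets of starting points. By induction on $t$, for each of the finitely many straggler patterns, $\bb^{(t+1)}\to\sum_i\pi_i^{(t)}\boldsymbol q_i$ as $\tau\to\infty$. We can therefore fix $\tau$ so that $h(\bar\bb)>b-2\Gamma^2/H$ for every pattern.

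For this $\tau$, the output is a continuous function of $(W_{il})$, so the same inequality holds in a neighborhood of the limiting matrix. As $m\to\infty$, we have $\rho\to0$ and $\Pr(\mathcal B)\to1$. Since $f\ge h_+$,
\[
\liminf_{m\to\infty}\frac{\E[\ind_{\mathcal B}f(\bar\bb)]}{f(\mathbf0)}\ge\frac{b-2\Gamma^2/H}{1+\Gamma^2/(2H)} .
\]
The right side exceeds $(1-\delta)/\theta$ if we first take $b$ close enough to $1/\theta$ and then take $H$ large enough. \hfill$\square$

\section{Proof of Corollary 1}\label{app4}
The lower bound is Theorem~\ref{thm1}. For the upper bound, use the randomized scheme with $\eta=1/(5H)$, redraw the placement until $\mathcal B$ holds, and output $\bar\bb$. This scheme is admissible, and $\Pr(\mathcal B)\ge1/2$ by the assumption on $m(d+1)$. Let $f(\bu)=0$ with $\|\bu\|\le R$.

If $S<T$, take one local step per round. The second bound in~\eqref{eq:train}, applied to $T+1$ rounds, gives $\sum_{t=0}^T\E[f(\bb^{(t)})]\le5HR^2$. Hence
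\[
\E[f(\bar\bb)]\le\frac{5HR^2}T\le\frac{10HR^2}{T+S}.
\]
Lemma~\ref{lem1} also applies when nothing is shared, so the first inequality proves the baseline of $\lceil5\kappa\rceil$ rounds.

If $S\ge T$, then $T\le M$. Take $\tau'=\min\{\tau,dm,\lfloor M/T\rfloor\}\ge1$ local steps per round. Then $\rho\le2/5$ and $\theta\tau'T\ge S/4$, so Theorem~\ref{thm2} gives
\[
\E\big[f(\bar\bb)\mid\mathcal B\big]\le2\,(6.6)^2\,\frac{5HR^2}{2\theta\tau'T}\le\frac{872\,HR^2}S\le\frac{2^{11}HR^2}{T+S}.
\]
Part (i) follows from Theorem~\ref{thm1} and $S\le cM$. Part (ii) follows from the upper bound and the identity $T+S=\min\{T(1+c\min\{\tau,dm\}),\ T+cM\}$. \hfill$\square$

\end{document}
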